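# Worst-Case Regret of Gaussian Process Posterior Sampling for Continuous Control: A Sharp Obstruction and Its Removal by Noise Compensation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case regret of Gaussian process posterior sampling reinforcement learning (GP-PSRL) when the dynamics are a fixed function in a reproducing kernel Hilbert space (RKHS). Flynn et al. (2026) proved a Bayesian regret bound of order $\sqrt{\gamma_TT}$, where $\gamma_T$ is the information gain after $T$ steps, and asked whether it holds in the worst case. It does not, and no reward-independent prior repairs it. Any algorithm that draws $K$ mean functions per episode without consulting the reward, and plans with the true noise level, has regret $\Omega(T(KT)^{-2/d})$, where $d$ is the state dimension. For squared exponential and Matérn kernels, a Gaussian sampler exceeds the conjectured rate by at most this term, up to logarithms. We then remove the term by subtracting the variance of the draw from the noise variance given to the planner. The resulting algorithm attains the conjectured rate in $T$ for both kernel families in every dimension. For general Hölder kernels, it has regret $\widetilde O(H\Gamma_T\sqrt T)$, where $H$ is the horizon and $\Gamma_T$ is the maximum information gain.

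## 1 Introduction

Posterior sampling reinforcement learning (PSRL) draws a model from the posterior and follows a policy that is optimal for it. In continuous control this is attractive because it avoids optimizing jointly over policies and models. For example, Kakade et al. (2020) analyze an optimistic algorithm but run posterior sampling in their experiments.

Flynn et al. (2026) give a Bayesian regret bound for PSRL with Gaussian process (GP) priors on unbounded state spaces. Such a bound describes an average over systems, whereas a controller is deployed on one system. Their Appendix A therefore asks for the same rate uniformly over an RKHS ball. There are three obstacles.

**Obstacle one: samples are rarely optimistic.** The value of an action is not convex in the dynamics. If the action leads to a peak of the expected future reward, almost every perturbation makes it look worse.

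**Obstacle two: infinitely many parameters.** One could wait for a sample that is close to the truth everywhere. For a GP, the probability of this event is superpolynomially small in the required accuracy.

**Obstacle three: wide confidence sets.** Worst-case analyses inflate the posterior by a confidence radius. For Matérn kernels, the usual radius is polynomial in $T$.

| Result | Algorithm | Regret | Type | Kernel |
|---|---|---|---|---|
| Kakade et al. (2020) | Optimistic | $\widetilde O(H\gamma_T\sqrt T)$ | Worst-case | General |
| Flynn et al. (2026) | GP-PSRL | $\widetilde O(H\sqrt{\gamma_TT})$ | Bayesian | Hölder |
| Theorem 4.8 | Compensated | $\widetilde O(H\Gamma_T\sqrt T)$ | Worst-case | Hölder |
| Theorem 4.10(a) | Compensated | $\widetilde O(T^{(1+\zeta)/2})$ | Worst-case | SE, Matérn |
| Theorem 4.10(b) | Mean sampler | $\widetilde O(T^{(1+\zeta)/2}+T(KT)^{-2/d})$ | Worst-case | SE, Matérn |
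| Theorem 5.1 | Every mean sampler | $\Omega(T(KT)^{-2/d})$ | Worst-case | SE, Matérn |

*Table 1. The information gain grows at rate $T^\zeta$, up to logarithms, with $\zeta=0$ for the squared exponential (SE) kernel. The first two rows use different notions of expected information gain.*

**Contributions.** We determine the cost of exploring by sampling only the mean dynamics. For the SE kernel, the best worst-case regret achievable in this way is
$$\widetilde\Theta\big(\sqrt T+T(KT)^{-2/d}\big).$$
Although the model is infinite-dimensional, the exponent depends only on the state dimension. The upper bound conditions the sample on being correct at one point at a time.

We then show that this cost is avoidable. A sample with variance $v$, used with noise variance $\sigma^2$, predicts a next state with variance $\sigma^2+v$. Planning with noise variance $\sigma^2-v$ removes the excess. This makes a sample centered at the truth optimistic in expectation, for every reward function.

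**Outline.** Sections 2 and 3 cover earlier work and the setting. Section 4 develops the upper bounds and Section 5 the lower bounds. Appendix A discusses limitations, and the other appendices contain the remaining proofs.

**Notation.** We write $|\cdot|$ for the Euclidean norm. The symbol $\widetilde O$ hides powers of $\log(KT)$ and constants that do not depend on $K$, $T$, the true dynamics or the rewards.

## 2 Related Work

PSRL was introduced by Strens (2000) and analyzed by Osband et al. (2013). Bayesian bounds for continuous models include those of Osband and Van Roy (2014), Chowdhury and Gopalan (2019) and Flynn et al. (2026).

Worst-case guarantees for posterior sampling are known for linear bandits, using variance inflation (Agrawal and Goyal, 2013), and for linear quadratic control (Kargin et al., 2022). Tabular results use several samples merged into one model (Asmuth et al., 2009; Agrawal and Jia, 2017). For nonlinear dynamics, existing guarantees use optimistic planning (Kakade et al., 2020; Curi et al., 2020), modified rewards (Song and Sun, 2021; Wang et al., 2023) or additional excitation (Muehlebach et al., 2025).

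Our lower bound uses the idea in Proposition 1 of Zhang (2022): an uninformative safe action competes with an action that few models favor. Zhang considers a finite class with a uniform prior. We treat a fixed RKHS ball and every reward-independent sampler.

Our upper bounds borrow an absorbing state from R-max (Brafman and Tennenholtz, 2002). Lemma 4.4 is an information relaxation argument (Brown et al., 2010), and is related to stochastic optimism (Osband and Van Roy, 2017). For Matérn kernels we adapt the local regressions of Janz et al. (2020) and Vakili and Olkhovskaya (2023), with the precision weights of Cao and Fleet (2014). To our knowledge, noise compensation has not previously been used for exploration.

## 3 Preliminaries

### 3.1 Regret Minimization in MDPs

We consider a Markov decision process (MDP) with state space $\mathbb R^d$ and compact action set $\mathcal A\subset\mathbb R^{d_a}$. Write $x=(s,a)\in\mathcal X=\mathbb R^d\times\mathcal A$ and $D=d+d_a$. There are $N$ episodes of length $H\ge2$, and $T=NH$. Within an episode,
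$$s_1=\varepsilon_1,\qquad s_{h+1}=f^\star(x_h)+\varepsilon_{h+1},$$
with independent noise $\varepsilon_h\sim\mathcal N(0,\sigma^2I)$. Let $P^\star$ denote this transition kernel.

The rewards $r_h:\mathcal X\to[0,1]$ are known, Borel and upper semicontinuous in the action. "Optimal" means optimal at every state and step. For the models in our upper bounds, standard measurable selection gives deterministic optimal policies that depend measurably on the model. We fix such a selection.

Let $V_h^\pi$ and $V_h^\star$ be the value functions of the true MDP, and let $\pi^\star$ be optimal. A value without a subscript is averaged over $s_1$. The regret is
$$\mathcal R_T=\mathbb E\sum_{n=1}^N(V^\star-V^{\pi_n}),$$
where $f^\star$ is fixed.

### 3.2 Modeling Assumptions

**Assumption 3.1.** The kernel $c$ on $\mathbb R^D$ satisfies $c(x,x)=1$ and $|c(x,y)-c(x,z)|\le L|y-z|^\alpha$ for some $L>0$ and $\alpha\in(0,1]$.

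**Assumption 3.2.** For a known $B>0$, the RKHS norm satisfies $\|f^\star\|_c^2:=\sum_{i=1}^d\|f_i^\star\|_c^2\le B^2$.

Both assumptions hold throughout. They imply $|f^\star|\le B$. Define
$$\eta=T^{-d-2},\qquad R=B+\sigma\sqrt d+\sigma\sqrt{2\log(T/\eta)},\qquad \mathcal X_R=\{(s,a)\in\mathcal X:|s|\le R\}.$$
Let $A$ be the event that all visited pairs lie in $\mathcal X_R$. Gaussian concentration gives $\mathbb P(A)\ge1-\eta$ for every algorithm.

### 3.3 Information Gain

A data set with kernel matrix $\mathbf C$ has information gain $\frac12\log\det(I+\sigma^{-2}\mathbf C)$. Let $\Gamma_T$ be its maximum over $T$ points in $\mathcal X_R$.

Set $\zeta=0$ for the SE kernel and $\zeta=D/(2\nu+D)$ for the Matérn kernel of smoothness $\nu>0$. For these kernels, the bound of Flynn et al. (2026) is $\widetilde O(T^{(1+\zeta)/2})$.

### 3.4 Posterior Sampling Algorithms

A *sampling law* is the law of $\mu+G$, where the coordinates of $G$ are independent continuous centered GPs with a common covariance $k$. The continuous functions $\mu$ and $k$ are computed from past transitions. Write $v(x)=k(x,x)>0$.

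Let $\mu_n,c_n$ be the usual GP posterior mean and covariance at the start of episode $n$. The *inflated posterior* is the sampling law
$$\mu=\mu_n,\quad k=\beta^2c_n,\quad \beta=\sqrt H\,b,\quad b=B+\sqrt{2d(\Gamma_T+\log(dT))}.\tag{1}$$

**Definition 3.3.** A *mean sampler with $K$ draws* produces functions $g_1,\dots,g_K:\mathcal X\to\mathbb R^d$ in each episode. It may use any randomized rule based on past states and actions, but the rule may not depend on the rewards. It then follows an optimal policy of the MDP with actions $(a,i)\in\mathcal A\times\{1,\dots,K\}$, rewards $r_h(s,a)$ and transitions $\mathcal N(g_i(s,a),\sigma^2I)$.

With $K=1$, this includes GP-PSRL and PSRL with any other reward-independent prior on $f^\star$. It also includes their inflated, tempered and bootstrapped versions.

**Algorithm 1 (compensated GP-PSRL).** In each episode:

1. Draw $g_1,\dots,g_{H-1}$ independently from the sampling law.
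2. Where $v(x)<\sigma^2/2$, let the transition at step $h$ be
$$\mathcal N\big(g_h(x),\,(\sigma^2-v(x))I\big).$$
3. Send all other pairs, called *flagged*, to an absorbing state with reward 1 per step.
4. Follow an optimal policy of this MDP in the true system, and update the sampling law.

## 4 Regret Analysis

For either algorithm, write $g$ for the collection of draws, $V_h^g$ for the optimal values of the sampled MDP, and $\pi^g$ for its optimal policy. The regret of an episode splits as
$$(V^\star-\mathbb EV^g)+\mathbb E[V^g-V^{\pi^g}].\tag{2}$$
The first term vanishes in the Bayesian analysis and is the main difficulty here. We bound the second term first.

### 4.1 Comparing Trajectories

Define
$$u(x)=\frac{v(x)}{\sigma^2}+\mathbb I\{x\notin\mathcal X_R\},\qquad Y=\min\Big\{1,\,2\sum_{h<H}u(x_h)\Big\},$$
with $u=0$ at the absorbing state. Let $Y_n$ be the value of $Y$ on the actual trajectory of episode $n$. Let $\tau$ be the first $h<H$ with $\sum_{t\le h}u(x_t)\ge1/2$, or $H$ if there is none. Before $\tau$, all pairs are unflagged and lie in $\mathcal X_R$. Moreover, $\sum_{h<\tau}u(x_h)\le Y/2$.

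**Lemma 4.1.** Let $P,Q$ be the trajectory laws of one policy under transition kernels $P_h,Q_h$, with the same initial distribution. Set
$$\mathrm{kl}=\mathbb E_P\sum_{h<\tau}\mathrm{KL}(P_h(x_h)\|Q_h(x_h)).$$
For every $[0,1]$-valued function $F$ of the trajectory,
$$\mathbb E_QY\le2\mathbb E_PY+2\,\mathrm{kl},\qquad |\mathbb E_PF-\mathbb E_QF|\le\sqrt{\mathrm{kl}}+\mathbb E_PY.$$

### 4.2 Bounding the Value Estimation Error

For $\ell\ge d$, let $\mathcal G$ be the event that every draw $\mu+G$ in the episode satisfies $|G|^2\le\ell v$ on $\mathcal X_R$.

**Lemma 4.2.** The inflated posterior has the following properties.

(a) With probability at least $1-2/T$, $\|f^\star-\mu_n\|_{c_n}\le b$ for all $n$. This implies $|f^\star-\mu|^2\le v$ everywhere.

(b) Given the past, $\mathbb P(\mathcal G)\ge1-\eta$ for $\ell=C\log(KT(2+B+\sigma+1/\sigma))$. The constant $C$ depends only on $d,d_a,L,\alpha,\mathcal A$.

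(c) On $A$, $\sum_nY_n\le8\beta^2\Gamma_T$.

Until Section 4.5, we fix an episode and condition on the past. We allow any sampling law such that
$$|f^\star-\mu|^2\le v\ \text{ on }\mathcal X,\qquad \mathbb P(\mathcal G)\ge1-\eta.\tag{3}$$
Let $\bar y=\mathbb EY_n$. Let $y(g)$ be the expectation of $Y$ when $\pi^g$ is run in the sampled MDP.

**Lemma 4.3.** For either algorithm,
$$\mathbb E[V^g-V^{\pi^g}]\le3H\sqrt{\ell\bar y}+H\eta,\qquad \mathbb Ey(g)\le8\ell\bar y+\eta.$$

These three lemmas are proved in Appendix B.

### 4.3 Bounding Pessimism with Noise Compensation

Write $g_h=\mu+G_h$ in Algorithm 1. Define the recentered draws $g_h'=f^\star+G_h$, leaving $v$ unchanged.

**Lemma 4.4.** $\mathbb EV_h^{g'}\ge V_h^\star$ for every $h$.

*Proof.* Equality holds for $h=H$. Suppose the claim holds for $h+1$. At an unflagged $x$, averaging over $G_h$ gives the transition
$$\mathcal N(f^\star(x),v(x)I)*\mathcal N(0,(\sigma^2-v(x))I)=P^\star(x).$$
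Since $V_{h+1}^{g'}$ is independent of $G_h$, the expected action value is $r_h(x)+P^\star\mathbb EV_{h+1}^{g'}(x)$. This is at least $r_h(x)+P^\star V_{h+1}^\star(x)$. At a flagged $x$, the action value is $r_h(x)+H-h$, which satisfies the same bound. Take $x=(s,\pi_h^\star(s))$. ∎

It remains to move the center from $f^\star$ to $\mu$. By the Cameron–Martin theorem, shifting a Gaussian law by a vector of Cameron–Martin norm at most 1 gives a density with second moment at most $e$. Hence, for such a shift $\delta$ and any $\phi\ge0$,
$$\mathbb E\sqrt{\phi(g+\delta)}\le\sqrt{e\,\mathbb E\phi(g)}.\tag{4}$$

**Lemma 4.5.** Consider Algorithm 1.

(a) For the inflated posterior, if $\|f^\star-\mu_n\|_{c_n}\le b$, then $V^\star-\mathbb EV^g\le2H\sqrt{e(8\ell\bar y+\eta)}$.

(b) Under (3) alone, $V^\star-\mathbb EV^g\le H^2\sqrt{e\kappa\bar y}$, where $\kappa$ depends only on $d$ and $B/\sigma$.

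*Proof of (a).* Apply Lemma 4.1 to the policy $\pi^{g'}$, taking $P$ from $g'$ and $Q$ from $g$. Before $\tau$, the one-step divergence is
$$\frac{|f^\star-\mu|^2}{2(\sigma^2-v)}\le u.$$
Thus $V^{g'}-V^g\le2H\sqrt{y(g')}$. The shift from $g$ to $g'$ has squared Cameron–Martin norm at most $(H-1)b^2/\beta^2\le1$. Lemma 4.4 and (4) give
$$V^\star\le\mathbb EV^{g'}\le\mathbb EV^g+2H\sqrt{e\,\mathbb Ey(g)}.$$
Now apply Lemma 4.3. ∎

Part (b) is proved in Appendix C.

### 4.4 Bounding Pessimism without Noise Compensation

Without compensation, the argument of Lemma 4.4 is unavailable. Instead, we condition one draw to equal $f^\star$ at a single point. This fixes only $d$ Gaussian variables, and the next lemma bounds its effect on the value. Set $p=\max\{2,d/2\}$.

**Lemma 4.6.** Suppose that measurable functions $M:\mathbb R^d\to[0,1]$ and $w:\mathbb R^d\to[0,\Lambda]$ satisfy, for all $z,\xi$,
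$$M(z+\xi)\ge M(z)-|\xi|\sqrt{w(z)},\tag{5}$$
$$M(z+\xi)+M(z-\xi)\ge2M(z)-|\xi|^2w(z).\tag{6}$$
Let $Z\sim\mathcal N(0,I)$. For $|z^\star|\le1$ and every integer $J\ge1$,
$$-\sqrt{(d+1)\mathbb Ew(Z)}\le M(z^\star)-\mathbb EM(Z)\le\sqrt{e\,\mathbb Ew(Z)}+dJ\big(\mathbb Ew(Z)^p\big)^{1/p}+d\Lambda2^{-J}.$$

We apply the upper estimate at step $h$ and the lower estimate at step $h+1$. Together they show that $\mathbb EV_h^g$ nearly satisfies the Bellman inequality of the true MDP.

**Lemma 4.7.** Suppose that $\ell$ and $\sup v$ are $\widetilde O(1)$. A mean sampler with $K$ independent draws from the sampling law satisfies
$$V^\star-\mathbb EV^g\le\widetilde O\Big(\sqrt{\bar y}+(\mathbb EY_n^p/K)^{1/p}+1/T\Big).$$

Both lemmas are proved in Appendix C.

### 4.5 Main Result

**Theorem 4.8.** Algorithm 1 with the inflated posterior satisfies
$$\mathcal R_T\le C'H\Big(B+\sqrt{d(\Gamma_T+\log(dT))}\Big)\sqrt{\ell\,(1+\Gamma_TT)},$$
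where $C'$ is universal and $\ell$ is the logarithmic factor in Lemma 4.2 with $K=1$.

*Proof.* Episodes in which the confidence bound fails contribute at most $NH\cdot2/T=2$ in expectation. In any other episode, (2) and Lemmas 4.3 and 4.5(a) bound the conditional regret by $13H\sqrt{\ell\bar y}+5H\sqrt\eta$. Jensen's inequality and Lemma 4.2(c) give
$$\mathcal R_T\le13H\sqrt{\ell N(8\beta^2\Gamma_T+N\eta)}+5T\sqrt\eta+2.$$
Finally, $N\beta^2=Tb^2$ and $T\sqrt\eta\le1$. ∎

### 4.6 Specialization to Squared Exponential and Matérn Kernels

For the SE kernel, the inflation in (1) is polylogarithmic. For Matérn kernels, we achieve the same by averaging GP posteriors fitted on dyadic cubes. Appendix D gives this construction and proves the next lemma.

**Lemma 4.9.** For the SE kernel and every Matérn kernel, there are reward-independent sampling laws such that:

1. In each episode, (3) holds with probability at least $1-2/T$.
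2. Both $\ell$ and $\sup v$ are $\widetilde O(1)$.
3. On $A$, the $m$-th largest of $Y_1,\dots,Y_N$ is $\widetilde O(m^{\zeta-1})$.

For the SE kernel, one can use the inflated posterior.

**Theorem 4.10.** With these sampling laws, the following bounds hold uniformly over $f^\star$ and the rewards.

(a) Algorithm 1 has $\mathcal R_T=\widetilde O(T^{(1+\zeta)/2})$.

(b) The mean sampler with $K$ independent draws has $\mathcal R_T=\widetilde O\big(T^{(1+\zeta)/2}+T(KT)^{-2/d}\big)$.

*Proof.* Failures of (3) cost at most 2. Lemma 4.9 gives
$$\mathbb E\sum_nY_n=\widetilde O(T^\zeta),\qquad \mathbb E\sum_nY_n^p=\widetilde O(1+T^{1-p(1-\zeta)}).$$
The terms involving $\sqrt{\bar y}$ in Lemmas 4.3, 4.5(b) and 4.7 therefore sum to $\widetilde O(T^{(1+\zeta)/2})$. This proves (a).

By Jensen's inequality, the additional term in Lemma 4.7 contributes
$$\widetilde O\Big(N^{1-1/p}K^{-1/p}\big(\mathbb E\textstyle\sum_nY_n^p\big)^{1/p}\Big)=\widetilde O\big(T(KT)^{-1/p}+T^\zeta\big).$$
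Here $T^\zeta\le T^{(1+\zeta)/2}$. If $d\ge4$, then $1/p=2/d$. Otherwise, $T(KT)^{-1/p}\le\sqrt T$. ∎

## 5 Lower Bounds

In this section, $c$ is an SE or Matérn kernel and $\mathcal A$ is a ball of positive radius about the origin. The parameters $B,\sigma>0$ and $H\ge2$ are arbitrary and fixed. Theorem 5.1 and Proposition 5.3 are proved in Appendix E.

**Theorem 5.1.** There is a constant $c_0>0$, independent of $K$ and $T$, with the following property. For every mean sampler with $K$ draws and every $T$, some rewards and some $f^\star$ with $\|f^\star\|_c\le B$ give
$$\mathcal R_T\ge c_0T(KT)^{-2/d}.$$
For every algorithm, some such instance gives $\mathcal R_T\ge c_0\sqrt T$. When $H=2$, the rewards can be chosen independent of $h$.

Combining Theorems 4.10 and 5.1 gives the following.

**Corollary 5.2.** For the SE kernel, the best worst-case regret of a mean sampler is $\widetilde\Theta(\sqrt T+T(KT)^{-2/d})$. Algorithm 1 attains the minimax rate $\widetilde\Theta(\sqrt T)$.

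For the Matérn kernel, a mean sampler with one draw can attain $\widetilde O(T^{(\nu+D)/(2\nu+D)})$ if and only if $\nu(d-4)\le2D$. Beyond this threshold, the best rate for such samplers is $\widetilde\Theta(T^{1-2/d})$.

In particular, GP-PSRL with the SE kernel fails the bound proposed by Flynn et al. (2026) whenever $d\ge5$. Restoring it by additional draws requires $K=\widetilde\Theta(T^{d/4-1})$.

The absorbing state in Algorithm 1 does not remove the obstruction by itself.

**Proposition 5.3.** Take the SE kernel, the inflated posterior and $H=2$. If step 2 of Algorithm 1 uses variance $\sigma^2$ in place of $\sigma^2-v(x)$, the worst-case regret is $\widetilde\Omega(T^{1-2/d})$.

## 6 Conclusion

Sampling only the mean dynamics has a worst-case cost governed by the state dimension, which no reward-independent prior avoids. Noise compensation removes this cost while retaining a reward-independent sampler and one planning call per episode.

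## A Discussion

**Inflation.** All our upper bounds inflate the sampling covariance. Even in linear bandits, omitting inflation can be costly (Hamidi and Bayati, 2020). Theorem 5.1 covers unmodified GP-PSRL, but we prove no upper bound for it, and do not settle its rate when $d\le4$.

**Constants.** Theorem 4.8 has no exponential constants. The proof of Theorem 4.10 uses $\kappa$, which is exponential in $B^2/\sigma^2$ and $B\sqrt d/\sigma$. That theorem describes the dependence on $T$ and $K$ for fixed problem parameters.

**General kernels.** Theorem 4.8 is linear in $\Gamma_T$. We obtain the square-root rate only for the SE and Matérn families, and do not claim that the Matérn rate is minimax optimal.

## B Proofs for Sections 4.1 and 4.2

**Proof of Lemma 4.1.** By the chain rule, $\mathrm{kl}$ is the divergence between the two laws of $(x_1,\dots,x_\tau)$. The variable $Y$ is a function of this stopped trajectory. The squared $L^2$ distance between the square roots of two densities is at most their divergence. The triangle inequality therefore gives
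$$\sqrt{\mathbb E_QY}\le\sqrt{\mathbb E_PY}+\sqrt{\mathrm{kl}},$$
which proves the first claim.

Next, $F$ lies between $F\,\mathbb I\{\tau=H\}$ and $F\,\mathbb I\{\tau=H\}+\mathbb I\{\tau<H\}$. Both are $[0,1]$-valued functions of the stopped trajectory. Apply Pinsker's inequality to each, and use $P(\tau<H)\le\mathbb E_PY$. ∎

**Proof of Lemma 4.2.** (a) The RKHS norm of the posterior kernel is
$$\|f\|_{c_n}^2=\|f\|_c^2+\sigma^{-2}\sum_t|f(x_t)|^2,$$
where the sum runs over the observed inputs. We use the following confidence bound (Abbasi-Yadkori, 2012, Chapter 3). If each input is chosen before its $\mathcal N(0,\sigma^2)$ noise is drawn, then with probability at least $1-\delta$, for all $n$,
$$\|f_i^\star-\mu_{n,i}\|_{c_n}\le\|f_i^\star\|_c+\sqrt{2I_n+2\log(1/\delta)}.\tag{7}$$
Here $I_n$ is the information gain of the data. Take $\delta=1/(dT)$ and combine the coordinates. On $A$ we have $I_n\le\Gamma_T$, which proves the norm bound. The reproducing property gives the pointwise bound.

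(b) Let $G_0$ have independent coordinates with covariance $c_n$. Applying the reproducing property to $c(\cdot,x)$ gives
$$c_n(x,x)\ge v_0:=\frac{\sigma^2}{\sigma^2+T}.$$
Conditioning reduces variances, so each coordinate of $G_0(x)-G_0(y)$ has variance at most $2L|x-y|^\alpha$. Kolmogorov's continuity criterion, applied on $O((1+R)^d)$ cubes of bounded size, gives for $\epsilon\le1$
$$\mathbb E\sup_{x,y\in\mathcal X_R,\ |x-y|\le\epsilon}|G_0(x)-G_0(y)|\le C(1+R)^d\epsilon^{\alpha/4}.$$

Fix a failure probability $\delta$. Choose $\epsilon$ polynomially small in $v_0\delta/(1+R)$ so that $2L\epsilon^\alpha\le v_0$ and the supremum is at most $\sqrt{v_0}$ with probability at least $1-\delta/2$.

On an $\epsilon$-net, a Gaussian union bound gives $|G_0(y)|^2\le\ell_0c_n(y,y)$ with probability at least $1-\delta/2$, where $\ell_0=O(\log((2+R)/(v_0\delta)))$. If $|x-y|\le\epsilon$, then $c_n(y,y)\le4c_n(x,x)$. Hence
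$$|G_0(x)|\le(2\sqrt{\ell_0}+1)\sqrt{c_n(x,x)}\quad\text{on }\mathcal X_R.$$
Take $\delta=\eta/(K+H)$ and multiply by $\beta$.

(c) Let $t_n=\sigma^{-2}\sum_{h<H}c_n(x_{n,h},x_{n,h})$. For positive semidefinite $S$, $\det(I+S)\ge1+\operatorname{tr}S$. Thus
$$I_{n+1}-I_n\ge\tfrac12\log(1+t_n)\ge\tfrac14\min\{1,t_n\}.$$
On $A$, $Y_n\le2\beta^2\min\{1,t_n\}$. Sum over $n$. ∎

**Proof of Lemma 4.3.** Fix draws in $\mathcal G$. Let $P$ and $Q$ be the trajectory laws of $\pi^g$ in the true and sampled MDPs. Before $\tau$, we have $u=v/\sigma^2<1/2$, and every draw is within $2\sqrt{\ell v}$ of $f^\star$. For Algorithm 1, the one-step divergence is
$$\frac d2\Big(\frac u{1-u}+\log(1-u)\Big)+\frac{|g_h-f^\star|^2}{2\sigma^2(1-u)}\le(d+4\ell)u.$$
For a mean sampler it is at most $2\ell u$. In both cases, $\mathrm{kl}\le3\ell\,\mathbb E_PY$. Lemma 4.1 gives
$$y(g)\le8\ell\,\mathbb E_PY,\qquad V^g-V^{\pi^g}\le3H\sqrt{\ell\,\mathbb E_PY}.$$
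Average over $g$, using the bounds $1$ and $H$ outside $\mathcal G$. ∎

## C Proofs for Sections 4.3 and 4.4

### C.1 Changing the State Distribution

Let $\varphi_\sigma$ be the noise density, and define
$$\overline\rho(s)=\sup_{|y|\le B}\varphi_\sigma(s-y),\qquad \underline\rho(s)=\inf_{|y|\le B}\varphi_\sigma(s-y),\qquad \kappa=\int\overline\rho^{\,2}/\underline\rho<\infty.$$
In the true MDP, the density of $s_h$ under any policy lies between $\underline\rho$ and $\overline\rho$. For functions $\phi^g\ge0$ and $q\ge2$, it follows that
$$\mathbb E^{\pi^\star}\Big[\big(\mathbb E_g\phi^g(s_h)\big)^{1/q}\Big]\le\Big(\kappa\int\underline\rho\;\mathbb E_g\phi^g\Big)^{1/q}\le\Big(\kappa\,\mathbb E_g\mathbb E^{\pi^g}\phi^g(s_h)\Big)^{1/q}.\tag{8}$$
The first inequality is Cauchy–Schwarz for $q=2$, and extends to larger $q$ by Jensen's inequality.

Write $\bar V_h=\mathbb EV_h^g$. Since $\bar V_H=V_H^\star$, telescoping gives
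$$V^\star-\mathbb EV^g=\sum_{h<H}\mathbb E^{\pi^\star}\big[r_h(x_h)+P^\star\bar V_{h+1}(x_h)-\bar V_h(s_h)\big].\tag{9}$$

### C.2 Proof of Lemma 4.5(b)

Fix $h<H$ and $x_0=(s,a)$. If $x_0$ is flagged, the bracket in (9) is nonpositive. Otherwise, form $g'$ by adding
$$\delta=(f^\star(x_0)-\mu(x_0))\,k(\cdot,x_0)/v(x_0)$$
to $g_h$ alone. By (3), this shift has Cameron–Martin norm at most 1, and $|\delta|^2\le v$ everywhere.

The convolution identity in Lemma 4.4 gives $\mathbb EV_h^{g'}(s)\ge r_h(x_0)+P^\star\bar V_{h+1}(x_0)$. The models $g$ and $g'$ agree after step $h$. Pinsker's inequality, applied at the action $\pi_h^{g'}(s)$, therefore gives
$$V_h^{g'}(s)-V_h^g(s)\le H\sqrt{\phi^{g'}(s)},\qquad \phi^g(s):=\min\{1,u(s,\pi_h^g(s))\}.$$
By (4), the bracket in (9) is at most $H\sqrt{e\,\mathbb E_g\phi^g(s)}$. Apply (8), and note that $\phi^g(s_h)\le Y$ along a trajectory of $\pi^g$. ∎

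### C.3 Proof of Lemma 4.6

By (5), $M(z^\star)\ge M(Z)-|Z-z^\star|\sqrt{w(Z)}$. Cauchy–Schwarz proves the lower estimate.

For the upper estimate, let $\Phi(t)=\mathbb EM(z^\star+\sqrt tZ)$. Averaging (6) over $\xi\sim\mathcal N(0,t'I)$ gives
$$\Phi(t)\le\Phi(t+t')+\tfrac12dt'\,\mathbb Ew(z^\star+\sqrt tZ).$$
In particular, $M(z^\star)\le\Phi(2^{-J})+d\Lambda2^{-J}$.

For $0<t\le1/2$, the density of $\mathcal N(z^\star,tI)$ relative to $\mathcal N(0,I)$ is at most
$$t^{-d/2}\exp\Big(\frac{|z^\star|^2}{2(1-t)}\Big)\le e\,t^{-d/2}.$$
Since $p\ge\max\{2,d/2\}$,
$$\Phi(t)-\Phi(2t)\le\tfrac12dt\big(e\,t^{-d/2}\,\mathbb Ew(Z)^p\big)^{1/p}\le d\big(\mathbb Ew(Z)^p\big)^{1/p}.$$
Sum over $t=2^{-J},\dots,2^{-1}$. Finally, (5) and (4) give
$$\Phi(1)-\mathbb EM(Z)\le\mathbb E\sqrt{w(Z+z^\star)}\le\sqrt{e\,\mathbb Ew(Z)}.\qquad∎$$

### C.4 Proof of Lemma 4.7

Let $\Lambda=\max\{1,H\sup v/\sigma^2\}$. Write $\mathbb E^g_{h,s}$ for expectation in the sampled MDP under $\pi^g$, starting from $s$ at step $h$. Let $i_t$ be the draw selected at step $t$, and define
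$$W_{h,i}=\sum_{t=h}^{H-1}\mathbb I\{i_t=i\}\frac{v(x_t)}{\sigma^2},\qquad W_h=\sum_iW_{h,i}\le\Lambda,\qquad m_{h,q}(s)=\mathbb E_g\mathbb E^g_{h,s}W_h^q.$$

**Step 1: conditioning at one point.** Fix $h<H$ and $x_0=(s,a)$. Since $\sum_i(\mathbb E^g_{h,s}W_{h,i})^p\le\mathbb E^g_{h,s}W_h^p$, there is a nonrandom index $i$ with
$$\mathbb E_g(\mathbb E^g_{h,s}W_{h,i})^p\le m_{h,p}(s)/K.$$
Decompose
$$g_i=\mu+G^\perp+Z\chi,\qquad \chi=k(\cdot,x_0)/\sqrt{v(x_0)}.$$
Here $Z\sim\mathcal N(0,I)$ is independent of $G^\perp$, $G^\perp(x_0)=0$, and $\chi^2\le v$.

Condition on $G^\perp$ and the other draws. Let $g(z)$ be the model with $Z$ replaced by $z$. Its $i$-th draw equals $f^\star$ at $x_0$ when
$$z=z^\star:=(f^\star(x_0)-\mu(x_0))/\sqrt{v(x_0)},$$
and $|z^\star|\le1$ by (3).

**Step 2: checking (5) and (6).** For any step $j$ and state $s'$, set
$$M(z)=V_j^{g(z)}(s')/H,\qquad w(z)=\mathbb E^{g(z)}_{j,s'}W_{j,i}.$$
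Keep the policy $\pi^{g(z)}$ fixed. Relative to its trajectory law in $g(z)$, its laws in $g(z\pm\xi)$ have densities $\exp(\pm S-U/2)$, where
$$S=\sigma^{-2}\sum_{t:\,i_t=i}\chi(x_t)\langle\xi,\varepsilon_{t+1}\rangle,\qquad U=\sigma^{-2}|\xi|^2\sum_{t:\,i_t=i}\chi(x_t)^2.$$
The sums run over $j\le t<H$, so $\mathbb EU\le|\xi|^2w(z)$. Pinsker's inequality gives (5).

The two densities sum to at least $2e^{-U/2}\ge2-U$. Multiply by the normalized return, which lies in $[0,1]$, and take expectations. This gives (6).

**Step 3: a Bellman inequality.** Choosing the action $(a,i)$ shows that
$$V_h^{g(z^\star)}(s)\ge r_h(x_0)+P^\star V_{h+1}^{g(z^\star)}(x_0).$$
Apply the upper estimate of Lemma 4.6 on the left and the lower estimate on the right, with $J=\lceil\log_2T\rceil$. Then average over the conditioned variables using Jensen's inequality. The bracket in (9) is at most $\epsilon_h(s)+P^\star\epsilon_{h+1}(x_0)$, where
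$$\epsilon_h=H\Big(\sqrt{(d+3)m_{h,1}}+dJ(m_{h,p}/K)^{1/p}+d\Lambda/T\Big).$$
Therefore
$$V^\star-\mathbb EV^g\le2\sum_{h\le H}\mathbb E^{\pi^\star}\epsilon_h(s_h).\tag{10}$$

**Step 4: returning to the true dynamics.** Fix draws in $\mathcal G$. Let $P,Q$ be the true and sampled trajectory laws of $\pi^g$ from $(h,s)$. Stop when the running sum of $u$ first reaches $\delta=1/(32\ell\log(1/\eta))$.

Under $Q$, the stopped log-likelihood ratio $\log(dQ/dP)$ has the form $S'+U'/2$. Here $S'$ is a martingale with conditionally Gaussian increments and total conditional variance $U'\le4\ell\delta\le1$. The likelihood ratio therefore exceeds $e$ with $Q$-probability at most
$$Q(S'>1/2)\le\exp\big(-1/(32\ell\delta)\big)=\eta.$$
The variable $F=\min\{1,\delta^{-1}\sum_{t=h}^{H-1}u(x_t)\}$ depends only on the stopped trajectory, and $W_h\le\Lambda F$. Hence, for $q\in\{1,p\}$,
$$\mathbb E_QW_h^q\le\Lambda^q(e\,\mathbb E_PF^q+\eta).$$
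On a full trajectory, $F\le Y/\delta$. Averaging over the true law of $s_h$ and over $g$ gives
$$\mathbb E_g\mathbb E^{\pi^g}\big[\mathbb E^g_{h,s_h}W_h^q\big]\le(\Lambda/\delta)^q(e\,\mathbb EY_n^q+2\eta).$$
Insert this into (10) using (8). The result follows because $\Lambda/\delta=\widetilde O(1)$ and $\eta^{1/p}\le1/T$. ∎

## D Proof of Lemma 4.9

**The SE kernel.** Information gain is subadditive over a partition of the data. On a unit cube it is $O(\log^{D+1}T)$ (Srinivas et al., 2012, Theorem 5). Covering $\mathcal X_R$ by $O((1+R)^d)$ unit cubes gives $\Gamma_T=\widetilde O(1)$. All three properties now follow from Lemma 4.2.

**Local information gain for Matérn kernels.** We first show that $m\le T$ points in a cube of side $\rho\le1$ have information gain at most
$$C_0(\log T+m\rho^{2\nu}).\tag{11}$$
The spectral measure $\mathsf m$ has density $O((1+|\omega|)^{-2\nu-D})$. If $x_0$ is the center of the cube, the functions $e^{\mathrm i\langle\omega,x-x_0\rangle}$ are feature vectors for $c$ in $L^2(\mathsf m)$.

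Let $E$ be the space of polynomials of degree at most $\lfloor\nu\rfloor$, multiplied by $\mathbb I\{|\omega|\le1/\rho\}$. By Taylor's theorem, each feature vector has squared distance from $E$ at most
$$C\int_{|\omega|\le1/\rho}(\rho|\omega|)^{2\lfloor\nu\rfloor+2}\,d\mathsf m+\mathsf m(|\omega|>1/\rho)=O(\rho^{2\nu}).$$
Projecting onto $E$ and its complement splits the kernel matrix into two positive semidefinite matrices. One has bounded rank and trace at most $m$. The other has trace $O(m\rho^{2\nu})$. The inequality $\log\det(I+S+S')\le\log\det(I+S)+\operatorname{tr}S'$ proves (11).

**Local posteriors.** Let $j_T$ be the least integer with $2^{j_T(2\nu+D)}\ge T$. Let $\mathcal Q$ contain the closed dyadic cubes of side $2^{-j}$, for $0\le j\le j_T$, that meet $\mathcal X_R$.

Each cube $Q$ maintains a GP posterior with prior kernel $c$, mean $\mu_Q$ and variance $\sigma_Q^2$. A cube at level $j$ retains a transition from $x\in Q$ exactly when its start-of-episode variance satisfies
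$$\sigma_Q^2(x)>\tau_j:=4(1+\sigma^2)C_0H\,2^{-2\nu j}.$$
Suppose it retains data in $m_Q$ episodes. This is possible only if $\tau_j<1$, and each such episode adds at least $\tau_j/(2(1+\sigma^2))$ to its information gain. By (11),
$$2C_0Hm_Q2^{-2\nu j}\le C_0(\log T+Hm_Q2^{-2\nu j}).$$
Thus $Hm_Q\le2^{2\nu j}\log T$, and its information gain is at most $2C_0\log T$.

Retention is decided before the transition noise is drawn, so (7) applies. With probability at least $1-1/T$, for all cubes and episodes,
$$|\mu_Q-f^\star|\le b'\sigma_Q,\qquad b'=B+\sqrt{2d\big(2C_0\log T+\log(dT|\mathcal Q|)\big)}.$$

**The sampling law.** Choose continuous cutoffs $\chi_Q\in[0,1]$ that equal 1 on $Q$ and vanish outside the concentric cube of twice the side. Include one further model, the prior, with cutoff 1 everywhere. At most $M_0=1+3^D(j_T+1)$ cutoffs are nonzero at any point. Set
$$\lambda_Q=\frac{\chi_Q\sigma_Q^{-2}}{\sum_{Q'}\chi_{Q'}\sigma_{Q'}^{-2}},\qquad \mu=\sum_Q\lambda_Q\mu_Q,\qquad G=\beta'\sum_Q\lambda_QG_Q,\qquad \beta'=b'\sqrt{M_0},$$
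where the $G_Q$ are independent centered posterior draws. Then
$$v=\beta'^2\sum_Q\lambda_Q^2\sigma_Q^2\le\frac{\beta'^2}{\sum_Q\chi_Q\sigma_Q^{-2}},\qquad \sum_Q\lambda_Q\sigma_Q\le\frac{\sqrt{M_0v}}{\beta'}.$$

The first inequality gives $v\le\beta'^2$ everywhere and $v\le\beta'^2\sigma_Q^2$ on $Q$. The second gives $|\mu-f^\star|^2\le v$ on the confidence event. Apply the proof of Lemma 4.2(b) to each $G_Q$, with a union bound over the $\widetilde O(T)$ cubes. The second inequality then gives $\mathbb P(\mathcal G)\ge1-\eta$ with $\ell=\widetilde O(1)$. This proves the first two properties.

On $A$, an episode with $Y_n>2H\beta'^2\tau_j/\sigma^2$ supplies data to some cube at level $j$. The number of such episodes is at most $A_02^{j(2\nu+D)}$, where $1\le A_0=\widetilde O(1)$.

For $A_0<m\le N$, choose the largest $j$ for which this count is less than $m$. The $m$-th largest $Y_n$ is then $\widetilde O(2^{-2\nu j})=\widetilde O(m^{\zeta-1})$. For $m\le A_0$, use $Y_n\le1$. ∎

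## E Proofs of the Lower Bounds

### E.1 The Instances

Fix $\bar a\in\mathcal A\setminus\{0\}$. Let $\psi$ be the multiple of $c(\cdot,(0,\bar a))-c(\cdot,(0,-\bar a))$ with $\psi(0,\bar a)=2$. By isotropy, $\psi(s,0)=0$ for all $s$.

The open set $S_1=\{s:\psi(s,\bar a)>1\}$ has initial probability $p_1>0$. For $s\in S_1$, let $a_1(s)=t\bar a$, where $t>0$ is least with $\psi(s,t\bar a)=1$. This choice is measurable.

Set $\Omega=\pi\sqrt d\,\|\psi\|_c/B$. For $\omega\in[\Omega,2\Omega]^d$, let
$$f^\star=\theta\psi,\qquad \theta_i=\pi/\omega_i,$$
so that $\|f^\star\|_c\le B$. With $\lambda=e^{-2\sigma^2\Omega^2}/(16d)$, define
$$r^{\rm st}(s)=\lambda\sum_i\big(1-e^{\sigma^2\omega_i^2/2}\cos\omega_is_i\big),\qquad W(y)=\mathbb Er^{\rm st}(y+\varepsilon)=\lambda\sum_i(1-\cos\omega_iy_i).$$
Then $|r^{\rm st}|\le1/8$ and $0=W(0)\le W\le W(\theta)=2\lambda d\le1/8$.

For $0<\Delta<2\lambda d$, let
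$$r^{\rm act}(s,a)=\begin{cases}1/2,&a=0,\\ 1/2-2\lambda d+\Delta,&s\in S_1,\ a=a_1(s),\\ 0,&\text{otherwise.}\end{cases}$$
Set $r_1=r_2=1/8+r^{\rm st}+r^{\rm act}$, and $r_h=\mathbb I\{a=0\}$ for $h\ge3$.

Whatever the mean dynamics, action 0 is uniquely optimal at every step $h\ge2$, and the value at step 2 is $r^{\rm st}$ plus a constant. In the true MDP, playing 0 at step 1 from $S_1$ loses $\Delta$. A mean sampler plays 0 at step 1 unless $s\in S_1$ and some draw satisfies
$$W(g_i(s,a_1(s)))\ge2\lambda d-\Delta.$$
We call this event a *hit*.

### E.2 Hits Are Rare

Let $\vartheta,\epsilon\in(0,1]$, set $\Delta=2\lambda\epsilon^2/\pi^2$, and draw $\omega$ uniformly from $[\Omega,(1+\vartheta)\Omega]^d$. We claim that for every fixed $y$,
$$\mathbb P_\omega\big(W(y)\ge2\lambda d-\Delta\big)\le(4\epsilon/\vartheta)^d.\tag{12}$$

Since $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$, the event requires each $\omega_i|y_i|$ to be within $\epsilon$ of an odd multiple of $\pi$. This variable is uniform on $[x,(1+\vartheta)x]$, where $x=\Omega|y_i|$.

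If $x\le1$, the requirement is impossible. Otherwise, at most $(x+2)/(2\pi)+1\le2x$ odd multiples are relevant, and the probability is at most $4\epsilon/\vartheta$. Independence of the coordinates proves (12).

### E.3 Proof of Theorem 5.1

Take $\vartheta=1$ and $\epsilon=(2NK)^{-1/d}/4$. Consider a reference run in which the sampler generates its draws but action 0 is always played. Its law does not depend on $\omega$, because $f^\star(s,0)=0$ and the sampling rule does not depend on the rewards.

Given the reference run, (12) and a union bound show that it contains no hit with probability at least $1/2$ over $\omega$. On this event, the actual run with the same randomness coincides with it. Therefore
$$\mathbb E_\omega\mathcal R_T\ge\tfrac12\Delta p_1N\ge c_0T(KT)^{-2/d},$$
and some $\omega$ attains the bound.

For the second claim, fix $\omega_i=\Omega$ and $\Delta=(2d-1)\lambda$. Consider the dynamics $\theta_\pm\psi$, where
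$$\theta_\pm=\big((\pi/2\pm\epsilon)/\Omega,0,\dots,0\big).$$
On $S_1$, their optimal first actions differ, and each suboptimal first action loses at least $\lambda\sin\epsilon$.

The divergence between the two runs is $O(T\epsilon^2)$. Taking $\epsilon$ to be a small multiple of $T^{-1/2}$ makes their total variation distance at most $1/2$. Each initial state is independent of the past, so the two regrets sum to at least $\frac12Np_1\lambda\sin\epsilon$. This is of order $\sqrt T$. ∎

### E.4 Proof of Proposition 5.3

Use the instances of Appendix E.1. Up to a common term, the first-step action value is $r^{\rm act}+1$ at a flagged pair and $r^{\rm act}+5/8+W(g_1(x))$ elsewhere. In the absence of a hit, the algorithm therefore follows this rule: play $a_1(s)$ at step 1 if $s\in S_1$, $(s,a_1(s))$ is flagged and $(s,0)$ is not; otherwise play 0.

Let the reference run follow this rule. An episode that plays a flagged pair at step 1 has $Y_n=1$. By Lemma 4.2(c), the expected number of plays of $a_1$ is at most $m=8\beta^2\Gamma_T+1=\widetilde O(1)$.

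Only these plays carry information about $\omega$. For $\omega\in[\Omega,(1+\vartheta)\Omega]^d$, the law of the reference run thus has divergence $O(m\vartheta^2)$ from its law at $(\Omega,\dots,\Omega)$. Choose $\vartheta$ to be a small multiple of $m^{-1/2}$, so that the total variation distance is at most $p_1/8$.

Set $\epsilon=\vartheta(2N)^{-1/d}/4$. Apply (12) under the fixed reference law and then change measure. This gives
$$\mathbb E_\omega\mathcal R_T\ge\Delta N\Big(\frac{p_1-m/N}{2}-\frac{p_1}{8}\Big).$$
Since $\Delta$ is of order $m^{-1}N^{-2/d}$, the right side is $\widetilde\Omega(T^{1-2/d})$. ∎
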